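\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Noise Is the Worst Target: The Agnostic Cost of Overfitting\\ in Basis Pursuit and the Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much is lost by running basis pursuit on noisy data instead of the optimally tuned Lasso? For independent Gaussian features with arbitrary variances, we show that the ratio of the two test errors is largest when the labels are pure noise. One explicit function of the spectrum therefore bounds this cost of overfitting for all targets, sparse or not. The same holds for weighted elastic nets. The inequality is exact for the state-evolution risk, and we prove a finite-sample version whose error has no explicit dependence on the dimension. The worst-case cost is $1+(1+o(1))/\log(d/n)$ for isotropic features and tends to $1+\alpha$ for variances $i^{-\alpha}$. Independence cannot be dropped: with correlated features, basis pursuit can be benign on noise and catastrophic on a one-sparse target.
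\end{abstract}

\section{Introduction}

Fitting noisy labels exactly can be harmless, moderately harmful, or disastrous \citep{bartlett,mallinar}. To separate this effect from the difficulty of the task, \citet{zhou} divide the test error of the interpolant by that of the best point on its regularization path. Using a closed-form risk estimate for ridge regression, they bound this ratio by a coefficient that depends only on the spectrum and the sample size. They also note that the zero target attains the bound. In other words, \emph{noise is the worst target}: an experiment with random labels limits the harm that interpolation can do on any task with the same inputs.

This could be an accident of linearity. In ridge regression the variance due to label noise does not depend on the target, and the effective regularization does not depend on the labels. Both properties fail for the Lasso. A strong coefficient stays in the active set and absorbs noise that thresholding would otherwise remove. Indeed, the sparse targets that make the Lasso most sensitive to noise are those with very large entries \citep{dmm}. It is natural to ask which target makes basis pursuit, the minimum $\ell_1$-norm interpolant, look worst next to the tuned Lasso.

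Existing results on basis pursuit do not answer this question. Stability bounds control its error up to constant factors \citep{wojtaszczyk,chinot}, and \citet{koehler} give sufficient conditions for consistency. For isotropic features, \citet{wang} find the sharp excess risk $\sigma^2/\log(d/n)$ when the target has $O(n/\log^5(d/n))$ nonzero entries and $n\log^2n\lesssim d\le\exp(cn^{1/5})$. \citet{kur} revisit this estimator with geometric tools, and \citet{su} isolate its variance by studying the zero target. For general targets, \citet{liwei} express the isotropic risk at a fixed ratio $d/n$ through two nonlinear equations, which are the limiting case of the Lasso equations of \citet{bayati}. Recent work on other norms and designs also measures the interpolant against the Bayes risk \citep{adamczak,barzilai}. We know of no sharp comparison with the tuned Lasso that holds across targets, including those the Lasso learns only in part.

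Here we show that noise remains the worst target. For independent Gaussian features, the predicted risks satisfy
\[
\cE\cdot(\text{Bayes risk})\;\le\;\text{risk of basis pursuit}\;\le\;\cE\cdot(\text{risk of the best Lasso}),
\]
where $\cE$ is the cost of fitting pure noise. The main step is a new inequality for soft thresholding in which the noise level and the threshold change together. It extends to weighted elastic nets, and so contains the ridge bound of \citet{zhou}. We transfer the result to the actual estimators at finite sample size and determine from the spectrum when $\cE$ tends to one or to infinity. Finally, we show that the principle does not follow from convexity alone, since it fails for the Lasso with correlated features.

\section{Problem Formulation}

We observe $n\ge2$ independent copies of $(x,y)$, where $x\sim\cN(0,I_d)$, $d>n$, and $y=\langle v,x\rangle+\sigma\xi$ with an independent $\xi\sim\cN(0,1)$. The target $v\in\R^d$ and the noise level $\sigma>0$ are arbitrary. Throughout, $Z$ denotes a standard normal variable.

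\subsection{The Regularization Path}

A predictor $w$ has test error $R(w)=\sigma^2+\|w-v\|^2$. We write $\hat R(w)$ for its mean squared training error and measure its complexity by a weighted elastic net penalty \citep{zou}:
\[
J(w)=\sum_{i=1}^d\Big(a_i|w_i|+\frac{b_i}{2}w_i^2\Big),\qquad a_i,b_i\ge0,\quad a_i+b_i>0.
\]
The weights encode the spectrum. If the learner sees the features $\sqrt{\lambda_i}\,x_i$, with variances $\lambda_1\ge\dots\ge\lambda_d>0$, then the Lasso has $(a_i,b_i)=(\lambda_i^{-1/2},0)$ and ridge regression has $(a_i,b_i)=(0,\lambda_i^{-1})$.

Let $\cP$ be the set of Pareto-optimal points for $(\hat R,J)$. It contains $0$ and all minimizers of $\hat R+2\delta J/n$ for $\delta>0$. It also contains every \emph{minimal interpolant} $\hat w_0$, meaning a minimizer of $J$ subject to $\hat R=0$.

\subsection{Risk Estimate along the Path}

Let $S(y,\theta)=\operatorname{sign}(y)(|y|-\theta)_+$ and $h\sim\cN(0,I_d/n)$. For $\tau,\kappa>0$, the minimizer $u=u(\tau,\kappa)$ of $\frac12\|w-v-\tau h\|^2+\kappa J(w)$ is
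\[
u_i=\eta_i(v_i+\tau h_i),\qquad \eta_i(y)=\frac{S(y,\kappa a_i)}{1+\kappa b_i}.
\]
Its error and degrees of freedom are
\[
M(\tau,\kappa)=\E\|u-v\|^2,\qquad D(\tau,\kappa)=\sum_i\E\,\eta_i'(v_i+\tau h_i).
\]
Gaussian integration by parts \citep{stein} gives $\E\langle h,u\rangle=\tau D/n$, and hence
\begin{equation}\label{eq:sure}
M=\Psi+\frac{\tau^2}{n}(2D-d),\qquad\text{where }\ \Psi(\tau,\kappa)=\E\|v+\tau h-u\|^2.
\end{equation}
We call $(\tau,\kappa)$ a \emph{state} if
\begin{equation}\label{eq:state}
\tau^2=\sigma^2+M(\tau,\kappa)\qquad\text{and}\qquad D(\tau,\kappa)\le n,
\end{equation}
and an \emph{interpolating} state if moreover $D=n$. These are the usual state-evolution equations \citep{bayati,liwei}. A state predicts test error $\tau^2$ and training error $\ell^2$, where $\ell=\tau(1-D/n)$, at the parameter $\delta=\kappa(n-D)$. We do not assume that these predictions are accurate; Appendix~\ref{app:finite} proves what we need.

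\subsection{The Overfitting Coefficient}

A superscript $\circ$ marks quantities computed with $v=0$. The function $D^\circ(\tau,\cdot)$ decreases strictly from $d$ to $0$, so it equals $n$ at a unique point $\kappa_*(\tau)$. Define
\[
\gamma(\tau)=\frac{M^\circ(\tau,\kappa_*(\tau))}{\tau^2},\qquad
\cE(\tau)=\frac{1}{1-\gamma(\tau)},\qquad \cE=\sup_{\tau>0}\cE(\tau).
\]
Every map $\eta$ of the above form satisfies $(\E Z\eta(Z))^2\le\E\eta(Z)^2<\E Z\eta(Z)=\E\eta'(Z)$. Summing over coordinates gives $n/d\le\gamma(\tau)<1$.

For ridge regression and for the Lasso, $\cE(\tau)$ does not depend on $\tau$. In the first case it is the coefficient $\cE_0$ of \citet{zhou}. In the second, with $\pi(\theta)=\Pr(|Z|>\theta)$ and $r(\theta)=\E(|Z|-\theta)_+^2$,
\begin{equation}\label{eq:lasso}
\cE=\frac{n}{n-\sum_i r(t/\sqrt{\lambda_i})},\qquad\text{where $t$ solves}\quad\sum_i\pi(t/\sqrt{\lambda_i})=n.
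\end{equation}
For other weights we assume $\cE<\infty$. The following elementary facts are proved in Appendix~\ref{app:states}.

\begin{lemma}\label{lem:states}
Let $Q(\tau,\kappa)=(\sigma^2+M(\tau,\kappa))/\tau^2$.
\begin{enumerate}
\item[(a)] If $D(\tau,\kappa)\le n$, then $M^\circ(\tau,\kappa)\le\gamma(\tau)\tau^2$ and $\Psi(\tau,\kappa)\ge\Psi^\circ(\tau,\kappa_*(\tau))$.
\item[(b)] For each $\chi>0$, the function $\tau\mapsto Q(\tau,\chi\tau)$ is strictly decreasing.
\item[(c)] Every state has $\sigma^2\le\tau^2\le\cE R(0)$.
\item[(d)] There is a unique interpolating state $(\tau_0,\kappa_0)$, and every state has $\kappa/\tau\ge\kappa_0/\tau_0$. There is a continuous curve of states, starting at $(\tau_0,\kappa_0)$, along which $\tau$ and $\ell$ tend to $\sqrt{R(0)}$.
\end{enumerate}
\end{lemma}

\section{Cost of Overfitting}

Following \citet{zhou}, we compare the interpolant with an oracle that knows the test error along the whole path.

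\begin{defn}
The cost of overfitting and its prediction are
\[
C=\frac{R(\hat w_0)}{\inf_{w\in\cP}R(w)}\qquad\text{and}\qquad
\tilde C=\frac{\tau_0^2}{\inf\{\tau^2:(\tau,\kappa)\text{ is a state}\}}.
\]
\end{defn}

\begin{theorem}\label{thm:main}
For every target $v$, every $\sigma>0$ and every state $(\tau,\kappa)$,
\[
\cE(\tau_0)\,\sigma^2\;\le\;\tau_0^2\;\le\;\cE(\tau_0)\,\tau^2.
\]
Consequently $\sup_{v,\sigma}\tilde C=\cE$, and the supremum is unchanged if it is restricted to $v=0$.
\end{theorem}

A state that improves on interpolation has a lower effective noise level and a different threshold. The next lemma bounds what one coordinate can gain from these two changes. It matters that the weight $\omega$ depends neither on the signal in that coordinate nor on its penalty weights, because this lets us sum over any target and any spectrum.

\begin{lemma}\label{lem:scalar}
For $\theta,\beta\ge0$ and $\mu\in\R$, let
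\[
m_\mu(s,k)=\E\Big(\frac{S(\mu+sZ,k\theta)}{1+k\beta}-\mu\Big)^2,\qquad p_\mu=\frac{\Pr(|\mu+Z|>\theta)}{1+\beta}.
\]
Let $0<s<1\le k$ and $\omega=\min\{1,\,(k^2-1)s^2/(1-s^2)\}$. Then
\begin{equation}\label{eq:scalar}
m_\mu(1,1)-m_\mu(s,k)\;\le\;\omega\,m_0(1,1)+(1-\omega)(1-s^2)\,p_\mu .
\end{equation}
The inequality is strict if $k=1$ and $\theta+\beta>0$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:scalar}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:scalar} to coordinate $i$ with $\mu=\sqrt n\,v_i/\tau_0$, $\theta=\sqrt n\,\kappa_0a_i/\tau_0$ and $\beta=\kappa_0b_i$. Multiply by $\tau_0^2/n$ and sum over $i$. Since $D(\tau_0,\kappa_0)=n$, Lemma~\ref{lem:states}(a) gives, for $0<s<1\le k$,
\begin{equation}\label{eq:summed}
M(\tau_0,\kappa_0)-M(s\tau_0,k\kappa_0)\le\big[\omega\gamma(\tau_0)+(1-\omega)(1-s^2)\big]\tau_0^2 .
\end{equation}
When $k=1$ we have $\omega=0$ and the inequality is strict. By \eqref{eq:state}, this means
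\begin{equation}\label{eq:fixedkappa}
Q(t\tau_0,\kappa_0)>1\qquad\text{for }0<t<1.
\end{equation}

Now write the given state as $(s\tau_0,k\kappa_0)$. The upper bound is trivial if $s\ge1$, so let $s<1$. We first show that $k>1$. Otherwise $s\le k\le1$ by Lemma~\ref{lem:states}(d), so $t=s/k$ lies in $[s,1]$. By \eqref{eq:fixedkappa} and Lemma~\ref{lem:states}(b),
\[
1\le Q(t\tau_0,\kappa_0)\le Q(s\tau_0,k\kappa_0)=1.
\]
The first inequality is strict if $t<1$, and the second is strict if $t>s$. This is a contradiction.

Thus $k>1$ and $\omega>0$. By \eqref{eq:state}, the left side of \eqref{eq:summed} equals $(1-s^2)\tau_0^2$. Rearranging and dividing by $\omega$ leaves $1-s^2\le\gamma(\tau_0)$, which is the upper bound.

For the lower bound, note that $D(\tau_0,\kappa_0)=D^\circ(\tau_0,\kappa_*(\tau_0))=n$. Hence \eqref{eq:sure} and Lemma~\ref{lem:states}(a) give
\[
\tau_0^2-\sigma^2=M(\tau_0,\kappa_0)\ge M^\circ(\tau_0,\kappa_*(\tau_0))=\gamma(\tau_0)\tau_0^2.
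\]

Finally, fix any $\tau>0$ and take $v=0$ and $\sigma^2=\tau^2/\cE(\tau)$. The interpolating state is then $(\tau,\kappa_*(\tau))$. By Lemma~\ref{lem:states}(c) and (d) the best predicted risk is $\sigma^2$, so $\tilde C=\cE(\tau)$.
\end{proof}

The same comparison holds for the estimators themselves, as we prove in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
There is an absolute constant $K$ with the following property. Let $\zeta\in(0,1)$ and suppose that
\[
\epsilon:=K\,\cE\,\frac{\E y^2}{\sigma^2}\Big(\frac{\log(n/\zeta)}{n}\Big)^{1/4}\le1 .
\]
Then, with probability at least $1-\zeta$, every minimal interpolant satisfies
\[
(1-\epsilon)\,\cE(\tau_0)\,\sigma^2\;\le\;R(\hat w_0)\;\le\;(1+\epsilon)\,\cE(\tau_0)\inf_{w\in\cP}R(w).
\]
\end{theorem}

The target enters the error term only through the signal-to-noise ratio, and the dimension and spectrum enter only through $\cE$. The competitor may be chosen after seeing the sample, so the bound covers every tuning rule.

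We now specialize to basis pursuit, where $\cE(\tau_0)=\cE$ is given by \eqref{eq:lasso}. If $\epsilon\to0$ and the tuned Lasso is consistent, the two sides of Theorem~\ref{thm:finite} meet, and $R(\hat w_0)=(1+o(1))\,\cE\sigma^2$. Otherwise, $\cE$ still bounds the gain from tuning. In what follows, $d$ and the spectrum may vary with $n$.

\subsection{Benign Overfitting}

\begin{example}[Isotropic features]\label{ex:iso}
Let $\lambda_i=1$, so that $\pi(t)=n/d$. With $\varphi$ the normal density,
\[
\frac1\cE=1-\frac{r(t)}{\pi(t)}=t\Big(\frac{2\varphi(t)}{\pi(t)}-t\Big).
\]
For $d/n=2$, $10$ and $100$, the worst-case cost is about $2.49$, $1.45$ and $1.23$. As $d/n\to\infty$, the expansion of the Mills ratio gives $1/\cE=1-2t^{-2}+O(t^{-4})$, with $t^2\sim2\log(d/n)$. So for any targets with bounded signal-to-noise ratio, with probability at least $1-1/n$,
\[
C\le1+\frac{1+o(1)}{\log(d/n)}+O\Big(\Big(\frac{\log n}{n}\Big)^{1/4}\Big).
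\]
\end{example}

The rate that \citet{wang} found for sparse targets, including its constant, thus bounds the relative loss to the best Lasso for dense targets as well. No upper bound on $d$ is needed for $C\to1$.

\subsection{Tempered Overfitting}

\begin{example}[Power laws]
Let $\lambda_i=i^{-\alpha}$ with $\alpha>0$, and let $n\to\infty$ and $d/n\to\infty$. Write the thresholds in \eqref{eq:lasso} as $(i/T)^{\alpha/2}$ and put $z=2/\alpha$. Since $n\le T\int_0^\infty\pi(x^{\alpha/2})\,dx$, we have $T\to\infty$. Since $n\ge d\,\pi((d/T)^{\alpha/2})$, we also have $d/T\to\infty$. Both sums in \eqref{eq:lasso} are therefore Riemann sums of decreasing integrable functions, and
\[
\gamma\to\frac{\int_0^\infty r(x^{\alpha/2})\,dx}{\int_0^\infty\pi(x^{\alpha/2})\,dx}
=\frac{2\,\E|Z|^{z+2}}{(z+1)(z+2)\,\E|Z|^{z}}=\frac{2}{z+2}.
\]
Hence $\cE\to1+\alpha$. For $\alpha>1$, the corresponding value for ridge regression is $\alpha$ \citep{mallinar}.
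\end{example}

\subsection{Catastrophic Overfitting}

Theorem~\ref{thm:main} and Lemma~\ref{lem:states}(d) give $\tilde C\ge\cE\sigma^2/\E y^2$. So if $\cE\to\infty$, the predicted cost diverges for all targets with bounded signal-to-noise ratio. The three regimes can be told apart by the ratios
\[
\rho_q=\frac{\max_{j>n}\lambda_j\log(j/n)}{\lambda_{\lceil qn\rceil}},\qquad 0<q<1.
\]
These are relatives of the $\ell_1$ effective rank of \citet{koehler}.

\begin{theorem}\label{thm:taxonomy}
For basis pursuit, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\cE\to1$ if and only if $\rho_q\to\infty$ for every $q\in(0,1)$.
\item[(b)] If $\rho_q$ stays bounded away from $0$ and $\infty$ for some $q$, then $\cE$ stays bounded away from $1$ and $\infty$.
\item[(c)] $\cE\to\infty$ if and only if $\rho_q\to0$ for every $q\in(0,1)$.
\end{enumerate}
\end{theorem}

For example, $\lambda_i=e^{-i}$ falls under (c). A spectrum with $o(n)$ large variances, followed by a flat tail much longer than $n$, falls under (a) whatever the height of the tail.

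\section{Correlated Features}

For ridge regression, independence of Gaussian features costs no generality, because the penalty is invariant under rotations. For the Lasso it is a real assumption, and without it noise can be far from the worst target.

\begin{theorem}\label{thm:correlated}
There is a sequence of centered Gaussian feature distributions for which basis pursuit, compared with the Lasso on the same features, behaves as follows. With pure noise labels, $C\to1$ in probability. With the same noise added to a suitable multiple of the first feature, $C\to\infty$ in probability, although the tuned Lasso is consistent and $\E y^2/\sigma^2=O(\log^{10}n)$.
\end{theorem}

The construction surrounds the first feature with almost $n$ pairs of noisy copies. On pure noise the copies are too expensive to use. Once there is a signal to fit, basis pursuit can move weight from the first feature to its copies at almost no extra cost. It then uses their perturbations to fit the noise, and it suffers as least squares does near the interpolation threshold.

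\section{Conclusion}

With independent Gaussian features, the cost of fitting random labels is the worst-case cost of overfitting throughout the elastic net family, from ridge regression to basis pursuit. This justifies the practice of studying these interpolants on the zero target, and Theorem~\ref{thm:correlated} shows where that practice can mislead.

Our proof uses the piecewise linear form of the shrinkage rule, and we do not know whether Theorem~\ref{thm:main} holds for $\ell_p$ penalties with $1<p<2$. Theorem~\ref{thm:finite}, unlike Theorem~\ref{thm:main}, does not cover arbitrarily small noise. Formula \eqref{eq:lasso} should also not be expected to hold for general designs, since basis pursuit can behave very differently on non-Gaussian features \citep{barzilai}.

\appendix

\section{Supplemental Proofs}

\subsection{The Scalar Inequality}\label{app:scalar}

By symmetry we may take $\mu\ge0$. Put $P(t)=\Pr(|t+sZ|\le\theta)$ and
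\[
r(s,\theta)=\E(s|Z|-\theta)_+^2,\qquad N(s,\theta)=\int_0^\mu2tP(t)\,dt,\qquad B(s,\theta)=\int_0^\mu P(t)\,dt.
\]
Differentiating in $\mu$ gives the classical formulas \citep[cf.][]{dj}
\[
\E(S(\mu+sZ,\theta)-\mu)^2=r+N,\qquad \mu-\E S(\mu+sZ,\theta)=B.
\]
For $c\in[0,1]$, expanding the square of $\mu-cS=c(\mu-S)+(1-c)\mu$ yields
\begin{equation}\label{eq:G}
\E(cS-\mu)^2=c^2r+G(c),\qquad G(c)=c^2N+2c(1-c)\mu B+(1-c)^2\mu^2 .
\end{equation}
Since $P$ is nonincreasing on $[0,\infty)$, we have $N\le\mu B\le\mu^2$. Therefore
\begin{equation}\label{eq:Gmono}
G'(c)=2c(N-\mu B)+2(1-c)(\mu B-\mu^2)\le0,\qquad\text{and so}\quad G(c)\le\mu^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
\emph{Step 1: the case $k=1$.} Let $\eta=S(\cdot,\theta)/(1+\beta)$, $b=\mu-\eta(\mu)\ge0$ and $H(z)=\eta(\mu+z)-\eta(\mu)$. Then
\[
m_\mu(s,1)=b^2-2b\,\E H(sZ)+\E H(sZ)^2 .
\]
For $z\ge0$, the derivative of $H(z)+H(-z)$ is $\eta'(\mu+z)-\eta'(\mu-z)\ge0$. So $\E H(sZ)$ is nondecreasing in $s$, and
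\[
m_\mu(1,1)-m_\mu(s,1)\le\E\big[H(Z)^2-H(sZ)^2\big].
\]
The function $H$ is nondecreasing and $1$-Lipschitz, with $H(0)=0$. For a given $z\ne0$ we can thus write $H(z)=cz$ with $c\in[0,1]$, and then $|H(sz)|\ge(c-1+s)_+|z|$. Moreover,
\[
c^2-(c-1+s)_+^2\le(1-s^2)c,
\]
with strict inequality for $0<c<1$. This is clear if $c\le1-s$, and otherwise the two sides differ by $(1-s)^2(1-c)$. Hence
\[
\E\big[H(Z)^2-H(sZ)^2\big]\le(1-s^2)\,\E ZH(Z)=(1-s^2)p_\mu .
\]
If $\theta+\beta>0$, then $0<c<1$ for all sufficiently negative $z$, so the inequality is strict.

\emph{Step 2: two monotonicity properties.} Clearly $N$ is nondecreasing in $\theta$. We claim that also
\begin{equation}\label{eq:hyperbola}
N(ks,\theta)\le N(s,k\theta)\qquad\text{for all }s>0,\ k\ge1 .
\end{equation}
Conditionally on $s|Z|=z$, and with $\Delta=\theta-z$, the integral defining $N(s,\theta)$ equals
\[
\tfrac12\Big[\min\{\mu^2,\Delta^2+4\theta z\}+\operatorname{sign}(\Delta)\min\{\mu^2,\Delta^2\}\Big].
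\]
For a fixed product $\theta z$, this expression is nondecreasing in $\Delta$. For $\Delta\ge0$ that is immediate. For $\Delta\le0$ it holds because the concave function $\min\{\mu^2,\cdot\}$ has nonincreasing increments. Dividing the noise by $k$ and multiplying the threshold by $k$ preserves $\theta z$ and increases $\Delta$, which proves \eqref{eq:hyperbola}.

\emph{Step 3: the case $\beta=0$ and $k>1$.} If $ks\ge1$, then $\omega=1$, and Step 2 gives
\[
m_\mu(1,1)-m_0(1,1)=N(1,\theta)\le N(s,\theta/s)\le N(s,k\theta)\le m_\mu(s,k).
\]
If $ks<1$, then $(1-\omega)(1-s^2)=1-k^2s^2$. Step 1 and \eqref{eq:hyperbola} give, respectively,
\[
m_\mu(1,1)-m_\mu(ks,1)\le(1-k^2s^2)p_\mu,\qquad
m_\mu(ks,1)-m_\mu(s,k)\le r(ks,\theta)-r(s,k\theta).
\]
It therefore suffices to prove that, for all $z\ge0$,
\[
(ksz-\theta)_+^2-(sz-k\theta)_+^2\le\omega\,(z-\theta)_+^2 .
\]
For $z\le\theta/(ks)$ the left side is zero. For $z\ge k\theta/s$, the right side minus the left side equals
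\[
\frac{k^2-1}{1-s^2}\,(s^2z-\theta)^2\ge0 .
\]
Between these two points, the claim is that $(ksz-\theta)/(z-\theta)\le\sqrt\omega$. This ratio increases with $z$, so the claim follows from the case $z=k\theta/s$.

\emph{Step 4: general $\beta$.} Put $c=1/(1+\beta)$, $\bar c=1/(1+k\beta)$, $r=r(1,\theta)$ and $p=\Pr(|\mu+Z|>\theta)$. Then $m_0(1,1)=c^2r$ and $p_\mu=cp$.

Expand both risks using \eqref{eq:G}. In the first, replace $G(c)$ by $G(\bar c)$, which is at least as large by \eqref{eq:Gmono}. The monotonicity of the mean in Step 1 shows that $B(1,\theta)\le B(s,\theta)\le B(s,k\theta)$. Together with the case $\beta=0$, this gives
\begin{align*}
m_\mu(1,1)-m_\mu(s,k)&\le(c^2-\bar c^2)r+\bar c^2\big[\omega r+(1-\omega)(1-s^2)p\big]\\
&\le\omega c^2r+(1-\omega)(c^2-s^2\bar c^2)\,p,
\end{align*}
where the last line uses $r\le\pi(\theta)\le p$.

If $\omega=1$ we are done. Otherwise $k<1/s$, and with $e=1-s^2$ it remains to show that $c^2-ec\le s^2\bar c^2$. By convexity of the square,
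\[
(c/\bar c)^2=\big(c+k(1-c)\big)^2\le c+\frac{1-c}{s^2}=\frac{1-ec}{1-e}.
\]
Consequently
\[
s^2\bar c^2-(c^2-ec)\ge\frac{(1-e)^2c^2}{1-ec}-c(c-e)=\frac{ec(1-c)^2}{1-ec}\ge0.\qedhere
\]
\end{proof}

\subsection{Properties of States}\label{app:states}

For $\chi>0$ and a fixed $h$, define
\begin{equation}\label{eq:F}
F(t)=\min_w\Big\{\frac{R(w)}{2t}+\frac t2-\langle h,w-v\rangle+\chi J(w)\Big\},\qquad t>0.
\end{equation}
The minimizer is $u(t,\chi t)$, so $F'(t)=\frac12-R(u(t,\chi t))/(2t^2)$. Since $\|w-v\|^2/t$ is jointly convex in $(w,t)$, the function $F(t)-\sigma^2/(2t)$ is convex.

\begin{proof}[Proof of Lemma~\ref{lem:states}]
(a) The functions $\eta_i'(y)$ and $|y-\eta_i(y)|$ are even and nondecreasing in $|y|$, and $|v_i+\tau h_i|$ stochastically dominates $|\tau h_i|$. Hence $D^\circ\le D$ and $\Psi^\circ\le\Psi$. In particular, $D\le n$ implies $\kappa\ge\kappa_*(\tau)$. Both claims follow because $M^\circ$ decreases in $\kappa$ and $\Psi^\circ$ increases in $\kappa$.

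(b) By the convexity noted above, $\|u(t,\chi t)-v\|^2/t^2$ is nonincreasing in $t$. Take expectations and add $\sigma^2/t^2$.

(c) By \eqref{eq:G} and \eqref{eq:Gmono}, $M\le M^\circ+\|v\|^2$. So (a) gives $\sigma^2\le\tau^2\le R(0)+\gamma(\tau)\tau^2$.

(d) By (b) and continuity, the set $I$ of $\chi>0$ for which $Q(\tau,\chi\tau)=1$ has a root is open, and the root $\tau(\chi)$ is unique and continuous. For fixed $\tau$, we have $Q(\tau,\chi\tau)\to R(0)/\tau^2$ as $\chi\to\infty$. Thus $I$ contains all large $\chi$, and in this limit $\tau(\chi)\to\sqrt{R(0)}$ and $D\to0$.

Let $(\chi_0,\infty)$ be the largest half-line in $I$ on which $D<n$. By (c), $\tau(\chi)$ stays in a compact subset of $(0,\infty)$ on this half-line. If $\chi_0=0$, then $D\to d>n$ as $\chi\to0$, which is impossible. So $\chi_0>0$, and taking a limit point of $\tau(\chi)$ shows that $\chi_0\in I$. By maximality, $D=n$ there. This gives an interpolating state $(\tau_0,\kappa_0)$ and the required curve.

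For the remaining claims, consider the strictly convex functional
\[
\mathcal A(w)=\big(\sigma^2+\E\|w-v\|^2\big)^{1/2}-\E\langle h,w\rangle
\]
on square-integrable functions $w$ of $h$. Let $(\tau,\kappa)$ be any state, and put $\chi=\kappa/\tau$ and $u=u(\tau,\kappa)$. Then $\mathcal A(u)=\ell$, and the gradient of $\mathcal A$ at $u$ is $(u-v)/\tau-h\in-\chi\,\partial J(u)$. So $u$ is the unique minimizer of $\mathcal A+\chi\E J$. Comparing $u$ with $u_0=u(\tau_0,\kappa_0)$ in both directions gives
\[
\chi_0\,\E[J(u_0)-J(u)]\;\le\;\ell\;\le\;\chi\,\E[J(u_0)-J(u)].
\]
If $\ell>0$, this forces $\chi\ge\chi_0$. If $\ell=0$, then $\E J(u)=\E J(u_0)$, so $u$ also minimizes $\mathcal A+\chi_0\E J$ and equals $u_0$. Then $\tau=\tau_0$, and $\kappa=\kappa_0$ because $D$ is strictly decreasing in $\kappa$.
\end{proof}

\subsection{The Three Regimes}

\begin{proof}[Proof of Theorem~\ref{thm:taxonomy}]
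Let $\theta_i=t/\sqrt{\lambda_i}$ be the nondecreasing thresholds in \eqref{eq:lasso}, and let $k=\lceil qn\rceil$. The Gaussian hazard rate increases to infinity, so $r(\theta)/\pi(\theta)=\E[(Z-\theta)^2\mid Z>\theta]$ decreases strictly from $1$ to $0$. Since $\sum_{i>k}\pi(\theta_i)\ge n-k$,
\[
\frac kn\,r(\theta_k)\le\gamma\le\frac kn+\Big(1-\frac kn\Big)\frac{r(\theta_k)}{\pi(\theta_k)} .
\]
Thus $\gamma\to0$ exactly when $\theta_k\to\infty$ for every $q$, and $\gamma\to1$ exactly when $\theta_k\to0$ for every $q$. It remains to compare $\theta_k$ with $\rho_q$. Fix $c>0$; below, $c'>0$ depends only on $c$ and $q$.

Suppose that $\rho_q\ge c$, and let $j$ attain the maximum in $\rho_q$. Then $\log(j/n)\ge c$ and $\pi(\theta_j)\le n/j$. Gaussian tail bounds give $\theta_j^2\ge c'\log(j/n)$, and so $\theta_k^2=\theta_j^2\lambda_j/\lambda_k\ge c'\rho_q$.

Suppose instead that $\theta_k\ge c$, and put $A=\theta_k^2/(2\rho_q)$. For $j>n$ we have $\pi(\theta_j)\le e^{-\theta_j^2/2}\le(j/n)^{-A}$. If $A>1$, it follows that
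\[
(n-k)(1-\pi(c))\le\sum_{j\le n}(1-\pi(\theta_j))=\sum_{j>n}\pi(\theta_j)\le\frac{n}{A-1}.
\]
So $A$ is bounded for large $n$, which means that $\rho_q\ge c'\theta_k^2$.

These two implications show that $\theta_k\to\infty$ if and only if $\rho_q\to\infty$, and that $\theta_k\to0$ if and only if $\rho_q\to0$. This proves (a) and (c). Applying them to subsequences proves (b).
\end{proof}

\subsection{The Correlated Example}

\begin{proof}[Proof of Theorem~\ref{thm:correlated}]
Let $\sigma=1$, $L=\log n$, $m=\lfloor n-n/L\rfloor$ and $c_n=L^3/\sqrt n$. Take independent standard normals $x_0$, $(x_j')_{j\le m}$ and $(x_l'')_{l\le n^2}$. The features are
\[
c_nx_0,\qquad (1-L^{-2})\,c_nx_0\pm x_j'/L\quad(j\le m),\qquad x_l''\quad(l\le n^2).
\]
Capital letters denote the corresponding data columns. Every statement about the sample below holds with probability tending to one.

\emph{Pure noise.} Let $y=\xi$, and let $z\in\R^n$ be a dual solution for basis pursuit on the block $X''$ alone. Then $\|X''^{\top}z\|_\infty\le1$. The smallest singular value of the $n\times n^2$ matrix $X''$ is at least $n/2$, so $\|z\|\le2$. The other $2m+1$ columns are independent of $z$, and their entries have variance $O(L^{-2})$. Their inner products with $z$ are therefore uniformly $O(L^{-1/2})$. So $z$ is dual optimal for the full problem, and by complementary slackness every solution is supported on the last block. Example~\ref{ex:iso} gives $R(\hat w_0)\to1$, and hence $C\to1$.

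\emph{A one-sparse target.} Let $y=L^5x_0+\xi$. Write each predictor as $w_0x_0+\langle w',x'\rangle+\langle w'',x''\rangle$, and define a weighted $\ell_1$ penalty on these independent coordinates:
\[
J(w)=|w_0|/c_n+\|w'\|_1/L+\|w''\|_1 .
\]
Each feature has $J=1$, so every representation of $w$ by the features has $\ell_1$ norm at least $J(w)$. Equality is attained when
\begin{equation}\label{eq:cone}
w_0\ge c_nL\|w'\|_1 .
\end{equation}
To see this, put weight $L|w_j'|$ on the $j$th copy whose sign matches $w_j'$, and supply the rest of $w_0$ with the first feature.

Consider $\bar w=(L^5-1/L,0,0)$. Its risk is $1+L^{-2}$ and its residual is $e=X_0/L+\xi$, where $\xi$ now denotes the vector of noise values. We have $\delta:=c_n\langle X_0,e\rangle=(1+o(1))L^2\sqrt n$. All the inner products $\langle X_j',e\rangle$ and $\langle X_l'',e\rangle$ are uniformly $O(\sqrt{nL})=o(\delta/L)$. So $\bar w$ satisfies the optimality conditions for $\hat R+2\delta J/n$. Since it satisfies \eqref{eq:cone}, it is also a Lasso solution for the original features.

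Next we estimate the coefficient $\cE$ of the penalty $J$. The thresholds in \eqref{eq:lasso} are $t/c_n$, $t/L$ and $t$. Thus $n-m-1\le n^2\pi(t)\le n$, which gives $t\asymp\sqrt L$. Hence
\[
\gamma\ge\frac mn\,r(t/L)\to1,\qquad 1-\gamma\ge n\big(\pi(t)-r(t)\big)\ge\frac{1-o(1)}{L}.
\]
So $\cE\to\infty$, and $\cE\le2L$ for large $n$. Theorem~\ref{thm:finite}, with $\zeta=1/n$, applies to $J$ with $\epsilon\to0$. Using $\bar w$ as the competitor, it shows that every $J$-minimal interpolant $w$ has $\cE/2\le R(w)\le3L$.

In particular, $w_0\ge L^5-\sqrt{3L}$ and $c_nL\|w'\|_1\le L^4\sqrt{3L}$, so \eqref{eq:cone} holds. The least $\ell_1$ norm of an interpolant therefore equals the least value of $J$, and every basis pursuit solution is $J$-minimal. Its cost is at least $\cE/(2+2L^{-2})$, which tends to infinity.
\end{proof}

\section{Uniform Control along the Path}\label{app:finite}

We prove Theorem~\ref{thm:finite} by Gaussian comparison and localization, in the manner of \citet{toh} and \citet{miolane}. We index the path by its training error, which keeps the bounds free of $d$ and of the weights.

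Rescaling $y$ and $w$ preserves the family of penalties and the value of $\cE$, so we may assume that $\cE R(0)=1$. Every state then has $\sigma\le\tau\le1$. Put
\[
\nu=K_0\sqrt{\log(n/\zeta)/n},\qquad \epsilon_0=100\sqrt\nu/\sigma^2,
\]
where $K_0$ is a large absolute constant. By taking $K$ large in terms of $K_0$, we may assume that $\epsilon_0\le\epsilon/10\le1/10$. We call an event \emph{likely} if it fails with probability at most $c_1e^{-c_2n\nu^2}$, where $c_1,c_2>0$ are absolute constants that do not depend on $K_0$.

\subsection{Gaussian Comparison}

Let $h'\sim\cN(0,I_n/n)$ and $h_0\sim\cN(0,1/n)$ be independent of each other and of $h$, and define
\[
A(w)=\sqrt{R(w)}-\langle h,w-v\rangle,\qquad
\tilde A(w)=\|h'\|\sqrt{R(w)}-\langle h,w-v\rangle+\sigma h_0 .
\]
The convex Gaussian min-max theorem \citep[Theorem~3]{toh} applies to
\[
\hat R(w)^{1/2}=n^{-1/2}\max_{\|z\|\le1}\big\langle z,\,[X,\xi](w-v,-\sigma)\big\rangle.
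\]
It states that, for a nonempty compact set $W$, $\chi\ge0$ and $t\in\R$,
\begin{align}
\Pr\big(\min_W(\hat R^{1/2}+\chi J)<t\big)&\le2\Pr\big(\min_W(\tilde A_++\chi J)\le t\big),\label{eq:gmt}\\
\Pr\big(\min_W(\hat R^{1/2}+\chi J)>t\big)&\le2\Pr\big(\min_W(\tilde A_++\chi J)\ge t\big)\quad\text{if $W$ is convex}.\label{eq:cgmt}
\end{align}
It is likely that $|\tilde A-A|\le\nu$ on the whole set $\{R\le9\}$.

\subsection{Localization}

For any pair $(\tau,\kappa)$, put $\bar\tau=(\sigma^2+M)^{1/2}$ and $\ell=\bar\tau-\tau D/n$. For a state, this agrees with the earlier definition of $\ell$.

\begin{lemma}\label{lem:local}
Suppose that $\sigma\le\tau\le1$, $D\le2n$, $|\bar\tau-\tau|\le4\sqrt{\nu\tau}$ and $\ell\ge-3\nu$. Then it is likely that every $w\in\cP$ with $\hat R(w)^{1/2}\in[\ell+3\nu,\ell+6\nu]$ satisfies $|\sqrt{R(w)}/\tau-1|\le\epsilon_0$.
\end{lemma}

\begin{proof}
Let $\chi=\kappa/\tau$ and $u=u(\tau,\kappa)$, and let $F$ be as in \eqref{eq:F}. We first show that, for some deterministic $\Phi$, the following are likely:
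\begin{equation}\label{eq:events}
|\sqrt{R(u)}-\bar\tau|\le\nu,\qquad|\langle h,u-v\rangle-\tau D/n|\le\nu,\qquad|F(\tau)-\Phi|\le\nu .
\end{equation}

As a function of the standard Gaussian vector $g=\sqrt n\,h$, the quantity $\sqrt{R(u)}$ is $n^{-1/2}$-Lipschitz, and its second moment is $\bar\tau^2$. Gaussian concentration gives the first event. On it, $|\sqrt{R(u)}-\tau|\le5\sqrt{\nu\tau}\le\tau$.

For the second event, let $f(g)=\sqrt n\,(u-v)/\tau$ and $\hat D=\sum_i\eta_i'(v_i+\tau h_i)$. By Bernstein's inequality, $|\hat D-D|\le n\nu/2$ is likely. For $|t|\le1/2$, the map $g\mapsto g-tf(g)$ is a bi-Lipschitz bijection with Jacobian $\prod_i(1-t\eta_i')\ge e^{-(t+t^2)\hat D}$. Changing variables in the Gaussian integral gives
\[
\E\exp\Big(t\big(\langle g,f\rangle-\hat D\big)-t^2\big(\tfrac12\|f\|^2+\hat D\big)\Big)\le1 .
\]
On the preceding events, $\frac12\|f\|^2+\hat D\le5n$. Markov's inequality with $t=\pm\nu/20$ then shows that $|\langle g,f\rangle-\hat D|\le n\nu/2$ is likely. Since $\langle h,u-v\rangle=\tau\langle g,f\rangle/n$, the second event follows.

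For the third event, note that $F(\tau)$ is concave in $g$ with gradient $-(u-v)/\sqrt n$. It is therefore $2n^{-1/2}$-Lipschitz on the set where the first event holds. Extend it from that set to $\R^d$ with the same Lipschitz constant, let $\Phi$ be the mean of the extension, and apply Gaussian concentration.

\emph{A feasible point.} On \eqref{eq:events} we have $|A(u)-\ell|\le2\nu$. Also $F(\tau)\ge A(u)+\chi J(u)$ by the inequality of arithmetic and geometric means. So $u$ lies in the deterministic compact convex set
\[
W=\{w:R(w)\le4,\ \chi J(w)\le\Phi-\ell+3\nu\},
\]
and it is likely that $\tilde A(u)_+\le\ell+3\nu$. Apply \eqref{eq:cgmt} with no penalty term and let $t\downarrow\ell+3\nu$. It is then likely that some $\bar w\in W$ has $\hat R(\bar w)^{1/2}\le\ell+3\nu$.

\emph{Excluding other risks.} On \eqref{eq:events} we have $|F'(\tau)|\le8\sqrt{\nu/\tau}$. Let $0<t\le3$ and $x=|t/\tau-1|$. Convexity of $F(t)-\sigma^2/(2t)$ gives
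\[
F(t)\ge F(\tau)+F'(\tau)(t-\tau)+\frac{\sigma^2(t-\tau)^2}{2\tau^2t}\ge\Phi-\nu-8\sqrt\nu\,x+\frac{\sigma^2x^2}{6}.
\]
The right side exceeds $\Phi+12\nu$ when $x\ge\epsilon_0$. Moreover, $A(w)+\chi J(w)\ge F(\sqrt{R(w)})$ for every $w$. By \eqref{eq:gmt}, it is likely that $\hat R^{1/2}+\chi J\ge\Phi+10\nu$ on
\[
W'=\{w:R(w)\le9,\ |\sqrt{R(w)}/\tau-1|\ge\epsilon_0\}.
\]

Now let $w$ be as in the statement. It is Pareto optimal and $\hat R(w)\ge\hat R(\bar w)$, so $J(w)\le J(\bar w)$. The convex function $\hat R^{1/2}+\chi J$ is thus at most $\Phi+9\nu$ at both $w$ and $\bar w$, and the segment joining them avoids $W'$. Since $R(\bar w)\le4$ and $W'$ contains the sphere $\{R=9\}$, we conclude that $R(w)<9$ and $w\notin W'$.
\end{proof}

\subsection{Covering the Path}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
To reach zero training error we need a pair with $\ell=-3\nu$. Fix $\tau=\tau_0$ and decrease $\kappa$ from $\kappa_0$. Then $p=D/n$ increases continuously from $1$ toward $d/n$, and $\Psi$ decreases. By \eqref{eq:sure}, $\bar\tau^2\le\tau_0^2(2p-1)$. So, as long as $p\le2$,
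\[
\ell\le\tau_0\big(\sqrt{2p-1}-p\big)\le-\tau_0(p-1)^2/4 .
\]
The assumption $\epsilon_0\le1/10$ and the lower bound in Theorem~\ref{thm:main} give
\[
4\sqrt{\nu/\tau_0}<\sigma^2/\tau_0^2\le1-\gamma(\tau_0)\le1-n/d\le\min\{1,\,d/n-1\}.
\]
Hence $p$ reaches $1+4\sqrt{\nu/\tau_0}$, where $\ell\le-4\nu$. At some earlier point $\ell=-3\nu$. There $\bar\tau=\tau_0p-3\nu$, so $|\bar\tau-\tau_0|\le4\sqrt{\nu\tau_0}$. Lemma~\ref{lem:local} applies to this pair and covers the values $\hat R^{1/2}\in[0,3\nu]$.

By Lemma~\ref{lem:states}(d), for every integer $j\ge0$ with $j\nu<\sqrt{R(0)}$ there is a state with $\ell=j\nu$. Lemma~\ref{lem:local} applies to each of these states. It is likely that $\hat R(0)^{1/2}\le\sqrt{R(0)}+\nu$, and every $w\in\cP$ has $\hat R(w)\le\hat R(0)$. So at most $2+1/\nu$ applications of the lemma cover all of $\cP$. For $K_0$ large, they hold simultaneously with probability at least $1-\zeta$.

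On this event, $|\sqrt{R(\hat w_0)}/\tau_0-1|\le\epsilon_0$. Also, every $w\in\cP$ has $R(w)\ge(1-\epsilon_0)^2\tau^2$ for some state $(\tau,\kappa)$. Theorem~\ref{thm:main} now gives
\[
(1-\epsilon_0)^2\,\cE(\tau_0)\,\sigma^2\le R(\hat w_0)\le\Big(\frac{1+\epsilon_0}{1-\epsilon_0}\Big)^2\cE(\tau_0)\inf_{w\in\cP}R(w),
\]
and the claim follows because $\epsilon_0\le\epsilon/10$.
\end{proof}

\end{document}
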